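# Exact Computation of the Gram Matrix with Sparse Weight Matrices: Deterministic and Probabilistic Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real matrix of rank $k$. We determine how many columns $AS$ of $A$ are needed to write $AA^T=(AS)W(AS)^T$, where the weight matrix $W$ is positive semi-definite and has at most $b$ non-zero elements per row. The known extremes are $k(k+1)/2$ columns for diagonal $W$, and $k$ columns for dense $W$. We show that the worst-case number is $\Theta(k^2/b)$ for all $1\le b\le k$. When the columns are sampled with leverage score probabilities, no amount of sampling that depends only on $k$ ensures exact diagonal weights. In contrast, block diagonal weights with prescribed blocks of any order $2\le b\le k$ can be made exact, with probability $1-\delta$, after $\Theta(k^2\ln(k/\delta)/b)$ samples. Adapting the sparsity pattern to the sample lowers this to $\Theta(k^2/b+k\ln(k/\delta))$. With $c=o(k^2/b)$ columns, off-diagonal weights cannot improve the exponent in the error $(k/c)^{1/2}$ of diagonal weights.

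**AMS subject classifications.** 68W20, 65C05, 65F50, 15B48, 42C15

## 1. Introduction

How many columns of a matrix $A$ does it take to reproduce $AA^T$ exactly, if each selected column may be coupled to a *few* others? We give answers, tight up to absolute constants, for columns that are chosen and for columns that are sampled at random.

Section 1.1 explains where the question comes from, and Section 1.2 summarizes the answers. Earlier work is discussed in Section 1.3, and notation is fixed in Section 1.4.

### 1.1. Motivation

The Monte Carlo algorithm of Drineas, Kannan and Mahoney [7] samples $c$ columns $AS$ and returns $(AS)W(AS)^T$ with a diagonal $W$. In their analysis of this algorithm, Holodnak and Ipsen [13] ask when
$$(AS)\,W\,(AS)^T=AA^T \tag{1.1}$$
can hold, and treat two types of weight matrices. If $W$ is unconstrained, then any $k=\operatorname{rank}(A)$ independent columns will do [13, Theorem 2.1]. If $W$ is diagonal and non-negative, then the corresponding columns of the transposed right singular vector matrix must admit a scaling with orthonormal rows [13, Theorem 2.2]. This can require $k(k+1)/2$ columns. They also show that for $k=1$ the Monte Carlo algorithm is exact [13, Theorem 3.1].

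We study the weight matrices between these two types, and ask whether they extend the exactness of sampling to higher rank.

The difficulty lies in keeping $W$ positive semi-definite. Without this requirement one can cut $k$ independent columns into groups of size at most $b/2$, and spend one block of $W$ on each pair of groups. This takes $O(k^2/b)$ columns, but the blocks are in general indefinite. Semi-definiteness is the counterpart of non-negative weights. It makes $AA^T$ the Gram matrix of $ASW^{1/2}$, so that $\|(ASW^{1/2})^Tx\|_2=\|A^Tx\|_2$ for all $x$.

### 1.2. Contributions and overview

Call $W$ *$b$-sparse* if each row has at most $b$ non-zero elements, and *exact* if it satisfies (1.1). The upper bounds below produce positive semi-definite matrices $W$. The lower bounds hold even for indefinite ones. Section 5 contains the proofs.

#### 1.2.1. Deterministic bounds (Section 2)

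- Every matrix of rank $k$ has $O(k^2/b)$ columns with an exact $b$-sparse weight matrix (Theorem 2.1). Some matrices require $k(k+1)/(b+1)$ columns (Theorem 2.2).
- The main step is that $b$ weights per row can remove a normalized Frobenius norm error of order $\sqrt b$ (Theorem 2.3).

#### 1.2.2. Probabilistic bounds (Section 3)

Let the columns be sampled with leverage score probabilities, and let $\delta$ be the failure probability.

- For $k\ge2$, exact diagonal weights can be arbitrarily unlikely to exist (Example 3.1).
- Coupling groups of $b\geq 2$ consecutive samples gives exactness after $O(k^2\ln(k/\delta)/b)$ samples (Theorem 3.2). No prescribed $b$-sparse pattern does better (Theorem 3.3).
- If the pattern and the multiplicities of the columns may depend on the sample, then the required number is $\Theta(k^2/b+k\ln(k/\delta))$ (Theorem 3.4).

#### 1.2.3. Error with fewer columns (Section 4)

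For $k\le c\le k^2/(16b)$, the best two-norm relative error can be as large as a constant times $(k/c)^{1/2+8cb/k^2}$ (Theorem 4.1). In the worst case, therefore, off-diagonal weights gain only a constant factor until $c$ is within a logarithmic factor of the number that makes the error zero.

#### 1.2.4. Scope

Like the deterministic conditions in [13], our results concern the existence of weights. The weights depend on $A$, so they do not offer a faster way to form $AA^T$. The constants from our proofs are large, and we have not optimized them.

### 1.3. Literature review

Table 1.1 compares existing bounds with ours. We are not aware of earlier bounds for positive semi-definite weight matrices between the diagonal and the dense case.

| Columns | Weight matrix | Number of columns | Reference |
|---|---|---|---|
| chosen | diagonal | $k(k+1)/2$ | Carathéodory's theorem, cf. [16] |
| chosen | dense | $k$ | [13, Theorem 2.1] |
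| Lewis | diagonal | $O(k^2\ln(k/\delta))$ | [19, Theorem 1.1] |
| leverage | dense | $O(k\ln(k/\delta))$ | [13, Theorems 2.1, 6.2] |
| chosen | $b$-sparse | $\Theta(k^2/b)$ | Theorems 2.1, 2.2 |
| leverage | prescribed blocks of order $b\ge2$ | $\Theta(k^2\ln(k/\delta)/b)$ | Theorems 3.2, 3.3 |
| leverage | adapted $b$-sparse, $b\ge2$ | $\Theta(k^2/b+k\ln(k/\delta))$ | Theorem 3.4 |

**Table 1.1.** Worst-case number of columns for (1.1) with positive semi-definite $W$. "Lewis" and "leverage" name the sampling probabilities.

#### 1.3.1. Exact diagonal weights

Exact non-negative weights are the subject of scalable frames [16] and of positive quadrature rules. For random nodes, Hayakawa, Lyons and Oberhauser [12] bound the sample size in terms of a Tukey depth, which depends on the distribution.

The closest result is due to Neumayer, Schäfer and Ullrich [19]. Applied to the quadratic forms in the columns of $A$, it gives exact diagonal weights from $O(k^2\ln(k/\delta))$ samples. These are drawn from the $L_1$ Lewis density of a space of dimension up to $k(k+1)/2$. Theorem 3.2 divides the amount of sampling by $b$, and uses ordinary leverage scores.

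#### 1.3.2. Approximate diagonal weights

Batson, Spielman and Srivastava [2] obtain a two-norm relative error of at most $2\sqrt{k/c}$ from $c>k$ chosen columns. Reis and Rothvoss [20] derive bounds of this order from partial colorings, and exact linear constraints are added in [8, 14, 17]. Belabbas and Wolfe [3] optimize the diagonal weights of given columns. Hayakawa [11] bounds the error of the best convex weights on random samples.

#### 1.3.3. Techniques

Section 5.1 uses the decomposition of scaled diagonally dominant matrices into blocks of order two, due to Boman, Chen, Parekh and Toledo [5]; see also [15]. It also uses the theorem of Marcus, Spielman and Srivastava [18], in a construction that resembles the graph lifts of Bilu and Linial [4].

In Section 5.4, the idea of reducing a residual with fresh samples comes from the golfing scheme of Gross [9]. The matrix hyperbolic cosine was used as a potential by Zouzias [22], and our use of the Golden–Thompson inequality follows Ahlswede and Winter [1].

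### 1.4. Notation

The real $m\times n$ matrix $A$ has rank $k\ge1$ and thin singular value decomposition $A=U\Sigma V^T$. With the canonical vectors $e_j$, set $v_j\equiv V^Te_j$, so that $\sum_jv_jv_j^T=I_k$. The vector of all ones is $\mathbf 1$, and $y(i)$ is element $i$ of a vector $y$.

A list of $c$ columns is written as $AS$, where $S=(e_{t_1}\ \cdots\ e_{t_c})$. As in [13], a column may be listed repeatedly, and every occurrence counts towards $c$. Weight matrices are symmetric. Since $U\Sigma$ has full column rank, (1.1) is equivalent to
$$(V^TS)\,W\,(V^TS)^T=I_k. \tag{1.2}$$
Scalar factors in the columns can be absorbed into $W$ without destroying its sparsity or semi-definiteness.

We write $B\preceq B'$ if $B'-B$ is positive semi-definite. Scalar functions are applied to symmetric matrices through their eigenvalues. The letter $C$ denotes positive absolute constants, whose values may differ from one occurrence to the next.

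## 2. Deterministic bounds for exact computation

We determine the required number of columns (Section 2.1), and then state the correction result behind the upper bound (Section 2.2).

### 2.1. Number of columns

**Theorem 2.1.** *Let $A$ have rank $k$, and let $1\le b\le k$. There are $c\le Ck^2/b$ columns $AS$ and a $b$-sparse matrix $W\succeq0$ so that $(AS)W(AS)^T=AA^T$.*

*Proof.* Given in Section 5.2. ∎

A dimension count shows that this is best possible.

**Theorem 2.2.** *For every $k\geq 1$ there is a matrix $A$ of rank $k$ with the following property. If $c$ columns of $A$ have an exact $b$-sparse weight matrix, then*
$$c\ge\frac{k(k+1)}{b+1}.$$

*Proof.* Given in Section 5.3. ∎

For $b=1$ and $b=k$ this lower bound equals the known values $k(k+1)/2$ and $k$. Since it allows indefinite weight matrices, semi-definiteness costs at most a constant factor.

### 2.2. From approximate to exact computation

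In our applications of the next result, $Y$ consists of scaled columns of $V^T$.

**Theorem 2.3.** *Let $2\le b\le k$, and let $Y$ be a $k\times r$ matrix with*
$$\|YY^T-I_k\|_2\le\frac12,\qquad \|YY^T-I_k\|_F\le\frac{\sqrt b}{2500}.$$
*There are $c\le C(r+k^2/b)$ columns $YS$ and a $b$-sparse matrix $W\succeq0$ so that $(YS)W(YS)^T=I_k$.*

*Proof.* Given in Section 5.1. ∎

The correction repeats some columns of $Y$, but introduces no new ones.

## 3. Exact computation from sampled columns

Let the indices $t_1,\dots,t_c$ be drawn independently and with replacement, with probabilities
$$p_j\ge\beta\,\frac{\|v_j\|_2^2}{k},\qquad 1\le j\le n, \tag{3.1}$$
where $0<\beta\le1$. The case $\beta=1$ gives the leverage score probabilities. We consider diagonal weights (Section 3.1), prescribed patterns (Section 3.2) and adapted patterns (Section 3.3), and then compare the results (Section 3.4).

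### 3.1. Diagonal weights

The exactness for rank one does not extend to higher rank, even if the diagonal weights are optimized.

**Example 3.1.** Let $k\ge2$, $\zeta>0$ and $A=(I_k\ \ \zeta\mathbf 1)$. All off-diagonal elements of $AA^T=I_k+\zeta^2\mathbf 1\mathbf 1^T$ are non-zero. Hence a diagonal $W$ can be exact only if the last column has been sampled. This column has leverage score probability $\zeta^2/(1+k\zeta^2)$. For any given $c$, the success probability is at most $c\zeta^2$, which tends to zero with $\zeta$.

### 3.2. Prescribed sparsity patterns

Blocks of order two already remove this obstruction.

**Theorem 3.2.** *Let $A$ have rank $k$, and let $2\le b\le k$ and $0<\delta<1$. Let $AS$ consist of*
$$c\ge C\,\frac{k^2}{\beta^2\,b}\,\ln\frac{k}{\beta\delta}$$
*columns sampled with probabilities (3.1). With probability at least $1-\delta$, there is an exact $W\succeq0$ that is block diagonal, with consecutive blocks of order $b$ and possibly one smaller last block.*

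*Proof.* Given in Section 5.4. ∎

The columns stay in the order in which they were drawn. Given $AS$ and $AA^T$, finding $W$ is a semi-definite feasibility problem.

For $\beta=1$, the dependence on $k$, $b$ and $\delta$ cannot be improved.

**Theorem 3.3.** *Let $k\ge3$, $b\ge1$, $0<\delta\le1/4$, and*
$$c<\frac{k(k-1)}{3b}\,\ln\frac{k-1}{4\delta}.$$
*There is a matrix $A$ of rank $k$ with the following property. Fix any $c\times c$ pattern with at most $b$ positions per row, and then sample $c$ columns with leverage score probabilities. With probability greater than $\delta$, no $W$ supported on the pattern is exact.*

*Proof.* Given in Section 5.5. ∎

### 3.3. Adapted sparsity patterns

Now the pattern may depend on the sample, and sampled columns may be repeated or omitted. The number $c$ bounds both the amount of sampling and the order of $W$.

**Theorem 3.4.** *Let $A$ have rank $k$, and let $2\le b\le k$ and $0<\delta\le1/4$. Sample*
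$$c\ge C\,\frac{k}{\beta}\left(\frac kb+\ln\frac k\delta\right)$$
*columns with probabilities (3.1). With probability at least $1-\delta$, some list of at most $c$ columns, all of which occur in the sample, has an exact $b$-sparse weight matrix $W\succeq0$.*

*Conversely, if this conclusion holds for $\beta=1$ and all matrices of rank $k$, then*
$$c\ge\max\left\{\frac{k(k+1)}{b+1},\ \frac{k}{\ln4}\,\ln\frac{k}{2\delta}\right\}.$$

*Proof.* Given in Section 5.6. ∎

### 3.4. Comparison

For fixed $\delta$ and $2\le b\le k/\ln k$, sampled columns with an adapted pattern are as good as chosen columns, up to a constant factor in the worst case. Prescribing the pattern costs a factor of order $\ln k$.

Theorem 3.2 also has an interpretation in terms of condition numbers. Let $Q$ be $m\times n$ with orthonormal rows and coherence $\mu\equiv\max_j\|Qe_j\|_2^2$. Uniform probabilities satisfy (3.1) with $\beta=m/(n\mu)$. Hence, for $2\le b\le m$ and
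$$c\ge C\,\frac{(n\mu)^2}{b}\,\ln\frac{n\mu}{\delta},$$
with probability at least $1-\delta$ there is a block diagonal $W^{1/2}$ so that $QSW^{1/2}$ has condition number one. Here the Gram matrix $QQ^T=I_m$ is known, so $W$ can be determined from the sampled columns alone.

One case is not settled. For *chosen* columns and *block diagonal* $W\succeq0$, Theorems 2.2 and 3.2 place the worst-case number between $k(k+1)/(b+1)$ and $Ck^2\ln(k)/b$. We do not know whether the logarithm is needed.

## 4. Error with fewer columns

Diagonal weights achieve a two-norm relative error of at most $2\sqrt{k/c}$ [2]. Since $b$-sparse weights achieve zero error with $O(k^2/b)$ columns, one might expect a gradual gain for smaller $c$. The next result shows that there is almost none.

**Theorem 4.1.** *Let $k\ge16$ be even, $b\geq 1$, and $k\le c\le k^2/(16b)$. There is a matrix $A$ of rank $k$ so that all lists $AS$ of $c$ columns and all $b$-sparse weight matrices $W$ satisfy*
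$$\frac{\|(AS)W(AS)^T-AA^T\|_2}{\|AA^T\|_2}\ \ge\ \frac1{26000}\left(\frac kc\right)^{\frac12+\frac{8cb}{k^2}}.$$

*Proof.* Given in Section 5.7. ∎

If also $cb\ln(c/k)\le k^2$, then the right-hand side is at least a constant times $\sqrt{k/c}$. In this range, diagonal weights are worst-case optimal up to a constant factor.

## 5. Proofs

We begin with Theorem 2.3, because Theorems 2.1 and 3.4 depend on it.

### 5.1. Proof of Theorem 2.3

We start from a dense exact weight matrix and thin it in two stages. Lemma 5.3 reduces the total number of non-zero elements, and Lemma 5.4 reduces the number in each row. The lemmas rest on two known results.

**Theorem 5.1** (from Theorem 1.1 in [17]). *There is an absolute constant $0<\kappa<1$ with the following property. Let $B_1,\dots,B_q\succeq0$ be $r\times r$ matrices with $\sum_lB_l\preceq I$ and $q\ge r/\kappa$. Every subspace of $\mathbb R^q$ of dimension at least $4q/5$ contains a vector $x\in[-1,1]^q$ that has at least $\kappa q$ elements equal to $\pm1$, and satisfies $\|\sum_lx(l)B_l\|_2\le16\sqrt{r/q}$.*

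**Theorem 5.2** (Theorem 1.4 in [18], rescaled). *Let $w_l$ be finitely many independent random vectors, each with finitely many values, with $\|w_l\|_2^2\le\tau$ and $\sum_l\mathbb E[w_lw_l^T]=\nu I$. With positive probability, $\sum_lw_lw_l^T\preceq(\sqrt\nu+\sqrt\tau)^2I$.*

Suppose that only $\sum_l\mathbb E[w_lw_l^T]\preceq\nu I$. Then we can fill the gap with deterministic vectors of squared norm at most $\tau$, and conclude that some outcome satisfies
$$\sum_lw_lw_l^T\preceq\sum_l\mathbb E[w_lw_l^T]+(2\sqrt{\nu\tau}+\tau)\,I. \tag{5.1}$$

The first lemma is the iteration from [17, 20], with the number of constraints made explicit.

**Lemma 5.3.** *Let finitely many $y_l\in\mathbb R^r$ satisfy $\sum_ly_ly_l^T\preceq\nu I$, let $0<\epsilon\le1$, and let $\Gamma$ be a matrix with $\ell\ge0$ rows and one column for each $y_l$. There is a vector $s\ge0$ with at most $C(r/\epsilon^2+\ell)$ non-zero elements so that*
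$$\Gamma s=\Gamma\mathbf 1\qquad\text{and}\qquad\Big\|\sum_l(s(l)-1)\,y_ly_l^T\Big\|_2\le\epsilon\nu.$$

*Proof.* Set $q_0\equiv C(r/\epsilon^2+\ell)$ and start with $s=\mathbf 1$. Suppose that $s$ has $q>q_0$ non-zero elements, and that $\sum_ls(l)y_ly_l^T\preceq2\nu I$. Apply Theorem 5.1 to the $q$ matrices $s(l)y_ly_l^T/(2\nu)$, and to the subspace of vectors $x$ with $\sum_lx(l)s(l)\Gamma e_l=0$. After a possible change of sign, at least $\kappa q/2$ elements of $x$ equal $-1$.

Replace $s(l)$ by $s(l)(1+x(l))$. This preserves $\Gamma s$, leaves at most $(1-\kappa/2)q$ non-zero elements, and changes the matrix sum by at most $32\nu\sqrt{r/q}$. After any number of such steps, the total change is at most
$$32\,\nu\sqrt{r/q_0}\ \sum_{i\ge0}(1-\kappa/2)^{i/2}\le\epsilon\nu,$$
provided $C$ is large enough. Thus the bound $2\nu I$ persists, and the steps can continue until $q\le q_0$. ∎

The second lemma distributes the elements of a crowded row among several copies of the corresponding column, and preserves semi-definiteness.

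**Lemma 5.4.** *Let $d\ge1$, and let $W_0=\Lambda-B\succeq\frac12I$ be $r\times r$, where $\Lambda$ is diagonal and*
$$B=\sum_{l=1}^qy_ly_l^T\preceq\frac{\sqrt d}{36}\,I.$$
*Assume that each $y_l$ has exactly two non-zero elements. For some $c\le4r+8q/d$, there are an $r\times c$ matrix $J$ with one non-zero element per column, and a $27d$-sparse matrix $W\succeq0$, so that $JWJ^T=W_0$.*

*Proof.* Set $\nu\equiv\sqrt d/36$ and $\tau\equiv\nu/d$. Write $l\sim i$ if $y_l(i)\ne0$, and let $q_i$ be the number of $l$ with $l\sim i$.

*1. Number of copies.* The non-negative matrix $N$ with elements
$$N_{ij}\equiv\frac1\nu\sum_{l\sim i}y_l(j)^2$$
has column sums $2B_{jj}/\nu\le2$. Set $g(i)\equiv1+q_i/d$ and $x\equiv\sum_{s\ge0}(N/4)^sg$. Then
$$x=g+\tfrac14Nx,\qquad x(i)\ge1,\qquad\sum_ix(i)\le2\,(r+2q/d).$$
Index $i$ receives $c_i\equiv\lceil x(i)\rceil\le2x(i)$ copies, so that $c\equiv\sum_ic_i\le4r+8q/d$.

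*2. Subdivision of the vectors.* Replace each $y_l$ by $\pi_l$ vectors equal to $y_l/\sqrt{\pi_l}$, where $\pi_l\equiv\lceil\tau^{-1}\sum_jc_jy_l(j)^2\rceil$. This does not change $B$. Every new vector $y$ satisfies $\sum_jc_jy(j)^2\le\tau$. The number of new vectors with $y(i)\ne0$ is
$$\sum_{l\sim i}\pi_l\le q_i+2d\,(Nx)(i)\le8d\,x(i)\le8d\,c_i. \tag{5.2}$$

*3. Random assignment to copies.* Index $\mathbb R^c$ by the pairs $(i,\alpha)$ with $1\le\alpha\le c_i$, and set $Je_{i,\alpha}\equiv e_i/\sqrt{c_i}$. For each new vector $y$, with non-zero positions $i$ and $j$, choose a copy $\alpha$ of $i$ and a copy $\alpha'$ of $j$. All choices are uniform and independent. Define
$$\hat y\equiv\sqrt{c_i}\,y(i)\,e_{i,\alpha}+\sqrt{c_j}\,y(j)\,e_{j,\alpha'},\qquad f\equiv\sqrt\tau\,(e_{i,\alpha}+e_{j,\alpha'}).$$
Then $J\hat y=y$, $\|\hat y\|_2^2\le\tau$ and $\|f\|_2^2=2\tau$.

*4. Expected values.* For symmetric $r\times r$ matrices $Z$, define
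$$\mathcal L(Z)\equiv J^TZJ+\bigoplus_{i=1}^rZ_{ii}\left(I_{c_i}-\tfrac1{c_i}\mathbf 1\mathbf 1^T\right).$$
This linear map preserves semi-definiteness, maps diagonal matrices to diagonal matrices, and satisfies $\mathcal L(I)=I$ and $J\mathcal L(Z)J^T=Z$. A comparison of elements shows $\mathbb E[\hat y\hat y^T]=\mathcal L(yy^T)$.

Set $\hat B\equiv\sum\hat y\hat y^T$ and $W\equiv\mathcal L(\Lambda)-\hat B$. Then $JWJ^T=W_0$ for every outcome, and
$$\mathbb E[W]=\mathcal L(W_0)\succeq\tfrac12I,\qquad\mathbb E[\hat B]=\mathcal L(B)\preceq\nu I.$$

Let $\deg(i,\alpha)$ be the number of vectors assigned to $(i,\alpha)$. By (5.2), its expected value is at most $8d$. The matrix $F\equiv\sum ff^T$ has diagonal elements $\tau\deg(i,\alpha)$, and is bounded above by twice its diagonal part. Hence $\mathbb E[F]\preceq16\nu I$.

*5. Application of (5.1).* Stack $\hat y$ and $f$ into a vector $w\in\mathbb R^{2c}$, so that $\|w\|_2^2\le3\tau$. The two-norm of a positive semi-definite block matrix is at most the sum of the norms of its diagonal blocks. Hence $\sum\mathbb E[ww^T]\preceq17\nu I$. Since
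$$2\sqrt{51\,\nu\tau}+3\tau\le\frac{2\sqrt{51}+3}{36}<\frac12,$$
some outcome satisfies both $\hat B\preceq\mathbb E[\hat B]+\frac12I$ and $F\preceq\mathbb E[F]+\frac12I$. The first inequality gives $W\succeq0$. The second gives
$$\deg(i,\alpha)\le8d+\frac1{2\tau}=8d+18\sqrt d\le26d.$$
Thus each row of $W$ has at most $26d+1\le27d$ non-zero elements. ∎

#### Proof of Theorem 2.3

*1. A dense exact weight matrix.* Set $R\equiv YY^T-I$ and
$$M\equiv Y^T(I+R)^{-1}R\,(I+R)^{-1}Y.$$
Then $Y(I-M)Y^T=I$. The non-zero eigenvalues of $M$ are $\lambda/(1+\lambda)$, where $\lambda$ runs over the non-zero eigenvalues of $R$. From $|\lambda|\le1/2$ follows
$$I-M\succeq\tfrac23I,\qquad\|M\|_F\le2\|R\|_F<\rho\equiv\frac{\sqrt b}{1000}.$$

*2. Decomposition into pairs.* Let $M_{\rm abs}$ have elements $|M_{ij}|$. Since $\|M_{\rm abs}\|_2\le\|M\|_F<\rho$, the vector $z\equiv\sum_{s\ge0}(M_{\rm abs}/\rho)^s\mathbf 1$ is well defined and positive, and $M_{\rm abs}z\le\rho z$ elementwise. For $i<j$ with $M_{ij}\ne0$, set
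$$y_{ij}^\pm\equiv|M_{ij}|^{1/2}\left(\sqrt{\tfrac{z(j)}{z(i)}}\;e_i\pm\operatorname{sign}(M_{ij})\sqrt{\tfrac{z(i)}{z(j)}}\;e_j\right),\qquad B^\pm\equiv\sum y_{ij}^\pm(y_{ij}^\pm)^T.$$
The off-diagonal elements of $B^\pm$ are $\pm M_{ij}$. The diagonal elements are $\sum_{j\ne i}|M_{ij}|z(j)/z(i)\le\rho$. In particular, $B^+\preceq B^++B^-\preceq2\rho I$.

*3. The case $b<27$.* The matrix $I-M-B^-$ is diagonal, with diagonal elements at least $2/3-\rho>0$. Hence $I_k$ is a sum of terms $(Yy)(Yy)^T$, where each $y$ has at most two non-zero elements. By Carathéodory's theorem for cones, a non-negative combination of at most $k(k+1)/2$ of these terms equals $I_k$. Give each term its own block of order at most two. This uses at most $k(k+1)\le54k^2/b$ columns.

*4. The case $b\ge27$.* Write $I-M=\Lambda-B^+$ with $\Lambda$ diagonal. Apply Lemma 5.3 to the vectors $y^+_{ij}$, with $\nu=2\rho$, $\epsilon=b^{-1/2}$, and the $k(k+1)/2$ linear constraints that preserve $YB^+Y^T$. The result is a sum $B$ of $q\le C(rb+k^2)$ outer products of vectors with two non-zero elements, so that
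$$Y(\Lambda-B)Y^T=I,\qquad\|B-B^+\|_2\le\frac{2\rho}{\sqrt b}=\frac1{500}.$$
Thus $\Lambda-B\succeq\frac12I$. With $d\equiv b/27$ we also have $B\preceq4\rho I\preceq(\sqrt d/36)I$.

Lemma 5.4 now gives a $b$-sparse matrix $W\succeq0$ with $(YJ)W(YJ)^T=I$. Its order is at most $4r+216q/b\le C(r+k^2/b)$. The columns of $YJ$ are multiples of columns of $Y$, and the scalar factors can be absorbed into $W$. ∎

### 5.2. Proof of Theorem 2.1

For $b=1$, apply Carathéodory's theorem to $\sum_jv_jv_j^T=I_k$.

For $b\ge2$, apply Lemma 5.3 to the vectors $v_j$, with $\nu=1$, $\ell=0$ and $\epsilon=\sqrt{b/k}/2500$. The vectors $\sqrt{s(j)}\,v_j$ with $s(j)\neq 0$ form a matrix $Y$ with at most $Ck^2/b$ columns. It satisfies
$$\|YY^T-I\|_2\le\epsilon\le\tfrac12,\qquad\|YY^T-I\|_F\le\epsilon\sqrt k=\sqrt b/2500.$$
Theorem 2.3 and (1.2) complete the proof. ∎

### 5.3. Proof of Theorem 2.2

Let $n=k(k+1)/2$, and let $g_1,\dots,g_n\in\mathbb R^k$ be the vectors $e_i$ and $e_i+e_j$, $i<j$. The matrices $g_jg_j^T$ form a basis of the symmetric matrices. Let $A$ have columns $\sqrt{\alpha_j}\,g_j$. As the $\alpha_j>0$ vary, $AA^T$ ranges over an open set of symmetric matrices.

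Only finitely many subspaces are spanned by fewer than $n$ of the matrices $g_ig_j^T+g_jg_i^T$, $i\le j$, and all of them are proper. Choose the $\alpha_j$ so that $AA^T$ lies in none of them. Then every exact $W$ has at least $n$ non-zero elements on or above the diagonal. A symmetric $b$-sparse matrix of order $c$ has at most $c(b+1)/2$ such elements. ∎

### 5.4. Proof of Theorem 3.2

We divide the blocks into two halves. Each half corrects the Monte Carlo error of the other, one block at a time, and a linear solve removes what remains. Progress is measured by
$$\Phi(X)\equiv\operatorname{trace}(\cosh X-I)\ \ge\ \tfrac12\|X\|_F^2.$$
This potential is exponential for large eigenvalues and quadratic for small ones. As a result, a single contraction estimate covers the whole process, and only one logarithm appears.

We use the Golden–Thompson inequality $\operatorname{trace}e^{X+Z}\le\operatorname{trace}(e^Xe^Z)$ for symmetric $X$ and $Z$, and the bound $e^Z\preceq I+Z+Z^2$ for $\|Z\|_2\le1$. The next lemma constructs the correction from one block.

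**Lemma 5.5.** *Let $0<a\le1/2$. Let $T$ and $T'$ be independent, identically distributed $k\times k$ random matrices with*
$$0\preceq T\preceq I,\qquad\tfrac58\,aI\preceq\mathbb E[T]\preceq aI.$$
*For every fixed symmetric $X$ there is a symmetric matrix $D=D(X;T,T')$, whose range lies in $\operatorname{range}(T)+\operatorname{range}(T')$, so that*
$$D\succeq-\sqrt a\,(T+T')\qquad\text{and}\qquad\mathbb E\left[\Phi\left(X+\tfrac1{96}D\right)\right]\le\left(1-\tfrac{a^2}{288}\right)\Phi(X).$$

*Proof.*

*1. Construction.* Set $\bar T\equiv\mathbb E[T]$, $F\equiv-\tanh X$, and $G\equiv\frac{a^2}3\,\bar T^{-1}F\,\bar T^{-1}$. Since $(8/5)^2<3$, we have $\|G\|_2\le1$ and $\|G\|_F\le\|F\|_F$. Define
$$M\equiv T^{1/2}G\,T'^{1/2},\qquad L\equiv(MM^T)^{1/2},\qquad L'\equiv(M^TM)^{1/2},$$
and the conditional means $\bar L\equiv\mathbb E[L\mid T]$ and $\bar L'\equiv\mathbb E[L'\mid T']$. Let $D\equiv D_1+D_2+D_3+D_4$, where
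$$D_1\equiv TGT',\quad D_2\equiv D_1^T,\quad D_3\equiv T^{1/2}(L-\bar L)T^{1/2},\quad D_4\equiv T'^{1/2}(L'-\bar L')T'^{1/2}.$$
The range condition holds by construction. Since $D_3$ and $D_4$ have mean zero,
$$\mathbb E[D]=2\,\bar TG\bar T=\tfrac23a^2F. \tag{5.3}$$

*2. Lower bound for $D$.* The singular value decomposition of $M$ shows
$$\begin{pmatrix}L&M\\M^T&L'\end{pmatrix}\succeq0.$$
Multiply by $(T^{1/2}\ \ T'^{1/2})$ on the left and by its transpose on the right. This gives
$$D\succeq-T^{1/2}\bar LT^{1/2}-T'^{1/2}\bar L'T'^{1/2}.$$
Furthermore,
$$\bar L^2\preceq\mathbb E[L^2\mid T]=T^{1/2}G\bar TGT^{1/2}\preceq a\,T^{1/2}G^2T^{1/2}\preceq aI. \tag{5.4}$$
Hence $\bar L\preceq\sqrt a\,I$. The same holds for $\bar L'$, so $D\succeq-\sqrt a\,(T+T')$.

*3. Second moment.* The matrices $L,\bar L,L',\bar L'$ lie between $0$ and $I$. Thus $\|D_j\|_2\le1$ and $\|D\|_2\le4$. From $T'^2\preceq T'$ and (5.4) follows
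$$\mathbb E[D_1D_1^T\mid T]\preceq a\,TG^2T,\qquad\mathbb E[D_3^2\mid T]\preceq T^{1/2}\,\mathbb E[(L-\bar L)^2\mid T]\,T^{1/2}\preceq a\,TG^2T.$$
Analogous bounds hold for $D_2$ and $D_4$, conditioned on $T'$. Now $D^2\preceq4\sum_jD_jD_j^T$ implies $\mathbb E[D^2]\preceq16a\,\mathbb E[TG^2T]$. With $\mathbb E[T^2]\preceq aI$ we obtain
$$\mathbb E[D^2]\preceq16a^2I,\qquad\operatorname{trace}\mathbb E[D^2]\le16a^2\|F\|_F^2. \tag{5.5}$$

*4. Contraction.* Let $\gamma\equiv1/96$. Applying the Golden–Thompson inequality to $\pm(X+\gamma D)$ gives
$$\Phi(X+\gamma D)\le\Phi(X)+\gamma\operatorname{trace}(D\sinh X)+\gamma^2\operatorname{trace}(D^2\cosh X).$$
Set $\psi\equiv\operatorname{trace}(\sinh X\tanh X)$. For real $x$, the product $\sinh x\tanh x$ is at least $\cosh x-1$, and at least $\tanh^2x$. Hence $\psi\ge\Phi(X)$ and $\psi\ge\|F\|_F^2$.

Write $\cosh X=(\cosh X-I)+I$, and apply one bound from (5.5) to each part,
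$$\mathbb E[\operatorname{trace}(D^2\cosh X)]\le16a^2\left(\Phi(X)+\|F\|_F^2\right)\le32a^2\psi.$$
Together with (5.3) this yields
$$\mathbb E[\Phi(X+\gamma D)]\le\Phi(X)-\left(\tfrac23\gamma-32\gamma^2\right)a^2\psi=\Phi(X)-\tfrac{a^2}{288}\,\psi.$$
The claim follows from $\psi\ge\Phi(X)$. ∎

We also need the matrix Chernoff inequality.

**Theorem 5.6** (from Theorem 1.1 in [21]). *Let $Z$ be a finite sum of independent $r\times r$ random matrices that lie between $0$ and $I$. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $\mathbb E[Z]$. Then*
$$\mathbb P\left[\lambda_{\min}(Z)\le\tfrac12\mu_{\min}\right]\le re^{-\mu_{\min}/8},\qquad\mathbb P\left[\lambda_{\max}(Z)\ge\tfrac32\mu_{\max}\right]\le re^{-\mu_{\max}/12}.$$

#### Proof of Theorem 3.2

*1. Normalization.* Set $K\equiv k/\beta$ and $u_l\equiv v_{t_l}/\sqrt{Kp_{t_l}}$. From (3.1) follows
$$\|u_l\|_2\le1,\qquad\mathbb E[u_lu_l^T]=I/K. \tag{5.6}$$
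Let $h\equiv\lfloor b/2\rfloor$, $a\equiv h/K\le1/2$, and $N\equiv\lfloor c/(2b)\rfloor$. Since $h\ge b/3$ and $N\ge c/(4b)$, we have
$$Na^2\ge\frac{cb}{36K^2}\ge\frac C{36}\,\ln\frac K\delta. \tag{5.7}$$

We use the first $2N$ blocks, and assign zero weights to the others. In block $i$, let $P_i$ be the sum of $u_lu_l^T$ over the first $h$ samples, and $P_i'$ the sum over the next $h$ samples. Then
$$\mathbb E[P_i]=aI,\qquad\mathbb E[P_i^2]\preceq(a+a^2)I\preceq\tfrac32aI.$$
Truncate the eigenvalues at one, $T_i\equiv\min\{P_i,1\}$ and $T_i'\equiv\min\{P_i',1\}$. For $x\ge0$ we have $x-x^2/4\le\min\{x,1\}\le x$. Hence $T_i\preceq P_i$, $T_i'\preceq P_i'$, and each pair $T_i,T_i'$ satisfies the assumptions of Lemma 5.5.

*2. Initial errors.* The Monte Carlo errors of the two halves are
$$E_1\equiv\sum_{i=1}^N(P_i+P_i')-2NaI,\qquad E_2\equiv\sum_{i=N+1}^{2N}(P_i+P_i')-2NaI.$$
Each is a sum of $2Nh$ independent matrices $Z_l\equiv u_lu_l^T-I/K$, with mean zero, $\|Z_l\|_2\le1$ and $\mathbb E[Z_l^2]\preceq I/K$. Set $\eta\equiv\sqrt a/48$, so that $\mathbb E[e^{\pm\eta Z_l}]\preceq e^{\eta^2/K}I$. Splitting off one summand at a time with the Golden–Thompson inequality gives
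$$\mathbb E[\Phi(\eta E_1)]\le k\,e^{2Nh\eta^2/K}=k\,e^{Na^2/1152}.$$

*3. Correction by the other half.* Set $X_N\equiv\eta E_1$. For $N<i\le2N$ define
$$\Delta_i\equiv\frac{D(X_{i-1};T_i,T_i')}{2\sqrt a},\qquad X_i\equiv X_{i-1}+\eta\Delta_i.$$
Note that $\eta/(2\sqrt a)=1/96$, and that $X_{i-1}$ is independent of block $i$. Lemma 5.5, applied conditionally, gives
$$\mathbb E[\Phi(X_{2N})]\le k\,e^{Na^2/1152-Na^2/288}=k\,e^{-Na^2/384}.$$
By Markov's inequality, the residual $R_1\equiv E_1+\sum_{i>N}\Delta_i=X_{2N}/\eta$ satisfies
$$\mathbb P\left[\|R_1\|_F>\tfrac12\right]\le\frac8{\eta^2}\,\mathbb E[\Phi(X_{2N})]\le18432\,K^2e^{-Na^2/384}.$$

Exchange the roles of the two halves. This defines $\Delta_1,\dots,\Delta_N$ and a residual $R_2\equiv E_2+\sum_{i\le N}\Delta_i$ with the same bound. We do not need the two constructions to be independent of each other. For all $i$,
$$\Delta_i\succeq-\tfrac12(T_i+T_i'). \tag{5.8}$$

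*4. Failure probability.* The map $H\mapsto\sum_{i=1}^{2N}T_iHT_i'$ on $k\times k$ matrices is represented by $\mathcal T\equiv\sum_iT_i'\otimes T_i$. The summands are independent and lie between $0$ and $I$, and
$$\mathbb E[\mathcal T]=2N\;\mathbb E[T_1']\otimes\mathbb E[T_1]\succeq\tfrac12Na^2I.$$
By (5.7) we may assume $Na^2\ge4$. Theorem 5.6 then gives $\mathcal T\succeq I$, except with probability at most $k^2e^{-Na^2/16}$. Thus the three inequalities
$$\|R_1\|_F\le\tfrac12,\qquad\|R_2\|_F\le\tfrac12,\qquad\mathcal T\succeq I$$
hold simultaneously, except with probability at most $40000\,K^2e^{-Na^2/384}$. Since $K\ge2$, (5.7) shows that this is at most $\delta$ for large enough $C$. Assume from now on that they hold.

*5. Removal of the residual.* There is a matrix $H$ with
$$\sum_iT_iHT_i'=-\tfrac12(R_1+R_2),\qquad\|H\|_2\le\|H\|_F\le\tfrac12.$$
The symmetric matrices $\Delta_i'\equiv T_iHT_i'+T_i'H^TT_i$ sum to $-(R_1+R_2)$, and satisfy
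$$\Delta_i'\succeq-\|H\|_2\,(T_i^2+T_i'^2)\succeq-\tfrac12(T_i+T_i'). \tag{5.9}$$

*6. The weight matrix.* Set
$$B_i\equiv\frac1{2Na}\left(P_i+P_i'+\Delta_i+\Delta_i'\right),\qquad1\le i\le2N.$$
Inequalities (5.8) and (5.9) imply $B_i\succeq0$. The definitions of $R_1$ and $R_2$ imply $\sum_iB_i=I$.

Let $Y_i$ be the $k\times b$ submatrix of $V^TS$ that belongs to block $i$. Then $\operatorname{range}(B_i)\subseteq\operatorname{range}(Y_i)$. With the Moore–Penrose inverse $Y_i^\dagger$, the matrix $W_i\equiv Y_i^\dagger B_i(Y_i^\dagger)^T\succeq0$ therefore satisfies $Y_iW_iY_i^T=B_i$. The block diagonal matrix with blocks $W_i$ satisfies (1.2). ∎

### 5.5. Proof of Theorem 3.3

We use a standard form of the coupon collector bound.

**Lemma 5.7.** *After at most $s$ independent uniform draws from $r\ge2$ values, some value is missing with probability at least $\theta/(1+\theta)$, where $\theta\equiv r\,4^{-s/r}$.*

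*Proof.* The number $\xi$ of missing values has mean at least $r(1-1/r)^s\ge\theta$. From $1-2/r\le(1-1/r)^2$ follows $\mathbb E[\xi^2]\le\mathbb E[\xi]+\mathbb E[\xi]^2$. Now use $\mathbb P[\xi>0]\ge\mathbb E[\xi]^2/\mathbb E[\xi^2]$. ∎

#### Proof of Theorem 3.3

Take $A$ from Example 3.1, and condition on the event that the last column is not sampled. This event has probability at least $1-c\zeta^2$. The indices $t_l$ are then independent and uniform on $\{1,\dots,k\}$.

Let $\mathcal I\equiv\{l:t_l=1\}$. By Markov's inequality, $|\mathcal I|\le2c/k$ with probability at least $1/2$. Condition on such a set $\mathcal I$. Let $\mathcal J$ contain the positions $l'\notin\mathcal I$ for which the pattern contains some $(l,l')$ with $l\in\mathcal I$. Then $|\mathcal J|\le2cb/k$, and the indices in positions $\mathcal J$ are independent and uniform on $\{2,\dots,k\}$.

If a value $j\geq 2$ is missing from these positions, then element $(1,j)$ of $(AS)W(AS)^T$ is zero for every $W$ supported on the pattern. The corresponding element of $AA^T$ is $\zeta^2\neq0$.

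Apply Lemma 5.7 with $r=k-1$ and $s=2cb/k$. The bound on $c$ and $\frac23\ln4<1$ imply $\theta>4\delta$. Since $\delta\le1/4$, this gives $\theta/(1+\theta)>2\delta$. The failure probability is at least
$$\frac{1-c\zeta^2}2\cdot\frac\theta{1+\theta},$$
which exceeds $\delta$ for a small $\zeta$ that does not depend on the pattern. ∎

### 5.6. Proof of Theorem 3.4

We use the following consequence of Talagrand's inequality, in the form due to Bousquet [6]. Let $Z_1,\dots,Z_r$ be independent, identically distributed random matrices with mean zero and $\|Z_l\|_F\le2$. Assume $\mathbb E[\operatorname{trace}(H^TZ_l)^2]\le\sigma^2$ whenever $\|H\|_F\le1$. Then for $x>0$, with probability at least $1-e^{-x}$,
$$\Big\|\sum_lZ_l\Big\|_F\le C\left(\mathbb E\Big\|\sum_lZ_l\Big\|_F+\sigma\sqrt{rx}+x\right). \tag{5.10}$$

*1. Upper bound.* With $K$ and $u_l$ as in (5.6), form $Y\equiv\sqrt{K/r}\,(u_1\ \cdots\ u_r)$ from the first $r$ samples. Then $YY^T-I=\frac Kr\sum_lZ_l$, where $Z_l\equiv u_lu_l^T-I/K$. Theorem 5.6 gives $\|YY^T-I\|_2\le1/2$, except with probability at most $2ke^{-r/(12K)}$.

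For the Frobenius norm, observe that $\|Z_l\|_F\le2$ and
$$\mathbb E\|Z_l\|_F^2\le\mathbb E\|u_l\|_2^4\le\frac kK,\qquad\mathbb E[(u_l^THu_l)^2]\le\mathbb E\|Hu_l\|_2^2=\frac{\|H\|_F^2}K.$$
By (5.10), with probability at least $1-\delta/2$,
$$\|YY^T-I\|_F\le C\left(\sqrt{\frac{Kk}r}+\sqrt{\frac{K\ln(2/\delta)}r}+\frac{K\ln(2/\delta)}r\right).$$

Let $r$ be a sufficiently large constant multiple of $K(k/b+\ln(k/\delta))$, rounded up. Then both assumptions of Theorem 2.3 hold with probability at least $1-\delta$. The resulting list has at most $C(r+k^2/b)$ columns. This number and $r$ are at most $c$ if the constant in Theorem 3.4 is large enough.

*2. Lower bound.* The first term comes from Theorem 2.2. For the second, take $A=I_k$, so that every column must be sampled. Lemma 5.7 then requires $k\,4^{-c/k}\le\delta/(1-\delta)\le2\delta$. ∎

### 5.7. Proof of Theorem 4.1

We use two facts about a $d\times r$ matrix $G_0$ with independent standard normal elements [10, Propositions 10.1, 10.3 and 10.4]. First, $\|G_0\|_2\le\sqrt d+\sqrt r+2$ with probability at least $1-e^{-2}$. Second, for $2\le r\le d-4$ and $t\ge1$,
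$$\mathbb P\left[\|G_0^\dagger\|_2\ge\frac{e\sqrt d}{d-r+1}\,t\right]\le t^{-(d-r+1)}. \tag{5.11}$$

*1. The matrix.* Set $d\equiv k/2$, $g\equiv\lceil4c/d\rceil$, $n\equiv dg$ and $s\equiv\lfloor cb/d\rfloor$. The assumptions imply $d\ge8$, $8\le g\le9c/k$, and $2\le s\le d/4$.

Divide $\{1,\dots,n\}$ into $d$ groups of size $g$, with indicator vectors $z_1,\dots,z_d$. Let $Z$ have rows $z_i^T$, let $G$ be $d\times n$ with independent normal elements of mean zero and variance $1/d$, and set
$$A\equiv\begin{pmatrix}G\\Z\end{pmatrix}.$$
Almost surely $A$ has rank $k$. With probability at least $1-e^{-2}$ we have $\|G\|_2\le2\sqrt g$, and thus $\|AA^T\|_2\le5g$.

*2. A lower bound on sparse subspaces.* Consider the subspaces spanned by $s$ canonical vectors and one vector $z_i$. Their dimensions lie between $2$ and $d/2$, and their number is at most
$$d\binom ns\le d\left(\frac{edg}s\right)^s\le d\,e^dg^s.$$
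Apply (5.11), with $t=e^4g^{2s/d}$, to the restriction of $\sqrt d\,G$ to each subspace. Except with probability at most $de^dg^st^{-d/2}=de^{-d}<1/2$, all vectors $x$ in all of these subspaces satisfy
$$\|Gx\|_2\ge\sigma\|x\|_2,\qquad\sigma\equiv\frac{g^{-2s/d}}{2e^5}. \tag{5.12}$$
Fix a matrix $G$ with this property and those in item 1.

*3. A group with few selected columns.* Given $S$ and $W$, some group $i$ contributes at most $c/d$ of the listed columns, counted with multiplicity. Hence $y\equiv SWS^Tz_i$ has at most $s$ non-zero elements, all at listed indices. Thus (5.12) applies to $x\equiv y-z_i$. Since $A^Te_{d+i}=z_i$, the error $E\equiv(AS)W(AS)^T-AA^T$ satisfies $Ee_{d+i}=Ax$. Therefore
$$\|E\|_2\ge\max\left\{|z_i^Tx|,\ \sigma\|x\|_2\right\}.$$

If $|z_i^Tx|\ge g/2$, then the relative error is at least $1/10$, and the claim holds. Otherwise $z_i^Ty\ge g/2$. Group $i$ contains at most $c/d\le g/4$ listed indices, so the elements of $x$ at these indices sum to at least $g/4$. The Cauchy–Schwarz inequality gives $\|x\|_2\ge\frac g4\sqrt{d/c}$, and
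$$\frac{\|E\|_2}{\|AA^T\|_2}\ge\frac\sigma{20}\sqrt{\frac k{2c}}.$$
Finally, $2s/d\le8cb/k^2\le1/2$ and $g\le9c/k$ imply $g^{-2s/d}\ge\frac13(k/c)^{8cb/k^2}$. The claim follows from $120\sqrt2\,e^5<26000$. ∎
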